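\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\eps}{\epsilon}
\newcommand{\sfat}{\mathrm{sfat}}
\newcommand{\grid}{\mathrm{Grid}}
\DeclareMathOperator*{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Estimation in a definable metric implies private estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
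We show that every estimator whose error is measured in a metric definable from addition,
multiplication and exponentiation can be made $(\eps,\delta)$-differentially private.
The parameter space may be continuous and unbounded. The sample size grows by a factor of
$O\bigl(\eps^{-1}\log\frac{1}{\eps\delta}\bigr)$ and the error by a constant factor.
For semialgebraic metrics on $\R^k$ the latter factor is $O(k^2)$, and it cannot be brought below $k/2$
with any amount of data. As a corollary, a definable class of real-valued functions is privately
learnable if and only if it is online learnable. We leave open whether the optimal factor is linear in $k$.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS06} asks that the output of a statistical procedure reveal little about
any single individual. When the set of possible outputs is finite, generic tools turn accurate procedures into
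private ones, at a cost that depends on the size of this set. Most statistical models, however, have real
parameters with no natural range or precision. This raises the question
\begin{center}
``Which problems over the real numbers can be solved privately without discretization?''
\end{center}

Some very simple problems cannot. Bun, Nissim, Stemmer and Vadhan~\cite{BNSV15} showed that privately finding
a point between the minimum and the maximum of the data requires $\Omega(\log^* n)$ examples on an ordered domain of
size $n$. Alon, Livni, Malliaris and Moran~\cite{ALMM19} used Ramsey's theorem to prove the same bound for learning
thresholds, even improperly. Hence no finite sample suffices over $\R$. Accordingly, private
algorithms for halfspaces and related problems work on a finite grid, and their sample complexity depends on its size
\cite{BMNS19,KT26}.

Other problems escape this obstruction. Location and scale~\cite{DL09,KV18}, and Gaussians with arbitrary
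mean and covariance~\cite{AAK21,AL22}, can be estimated privately with no prior bounds.
The general reductions behind such results need some additional structure. One approach requires a cover
of the parameter space with few points in every ball~\cite{BKSW19,AAK21}. Another requires a way to average
nearby estimates and to mask the result with noise~\cite{AL22}; see also~\cite{TCKMS22}. These ingredients have been constructed
one model at a time. A recent theorem~\cite{ABK26} dispenses with them for learning distributions in
total variation, but it is specific to that distance.

Our main result (Theorem~\ref{thm:main}) shows that in finite dimension the triangle inequality is enough.
It applies to every metric on a subset of $\R^k$ that can be written down using $+,\times,\exp$, inequalities and
quantifiers. No convexity, compactness, doubling or symmetry is assumed, and the metric need not be continuous in the parameters.
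Examples include the affine-invariant spectral distance between positive definite matrices, the rank distance between matrices, the Hausdorff distance between
polytopes with a given number of vertices, the Kolmogorov distance between mixtures of a given number of logistic
distributions, and the uniform distance between sigmoidal networks of a given architecture with unbounded weights.

The Ramsey obstruction does leave a trace. The private estimator may have to be less accurate than the original one
by a factor of $k/2$, however many independent estimates it combines (Theorem~\ref{thm:lower}).
This explains why thresholds are hard. Describing a distribution function up to error $1/k$ takes about $k$ parameters,
and so the loss in accuracy cancels the gain at every $k$.

\subsection{Online learning vs.\ private regression}

A binary class is privately learnable if and only if it has finite Littlestone dimension, that is, if and only if it is online learnable.
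Necessity was proved in~\cite{ALMM19}, where the converse was posed as a question, and sufficiency was proved in~\cite{BLM20}.
Sufficiency is the less robust direction: it was recently refuted for partial classes and for
multiclass problems with infinitely many labels~\cite{Sep26}.

For real-valued classes, Jung, Kim and Tewari~\cite{JKT20} extended the necessity proof. They also observed
what goes wrong in the other direction. The method of~\cite{BLM20} yields a learner whose outputs on independent
samples are \emph{close} in the uniform norm, whereas its privacy argument needs them to be \emph{equal}.
Golowich~\cite{Gol21} overcame this difficulty when the sequential fat-shattering dimension satisfies the growth condition
$\liminf_{\eta\to0}\eta\cdot\sfat_\eta=0$.

Turning close outputs into equal ones is exactly what the proof of Theorem~\ref{thm:main} does. We use it to show that
the full equivalence holds for every definable real-valued class, with no growth condition (Theorem~\ref{thm:regression}).
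Thus a second notion from model theory, o-minimality, joins stability in the study of private learning.

\paragraph{Organization}
Section~\ref{sec:main} states the results and Section~\ref{sec:pre} gives the background.
Section~\ref{sec:upper} proves the main theorem, Section~\ref{sec:lower} proves the lower bound,
and Section~\ref{sec:regression} treats regression.

\section{Main Results}\label{sec:main}

All metrics in this paper may be pseudometrics, and $B(c,r)$ is the closed ball of radius $r$ around~$c$.
Definable and semialgebraic spaces are defined in Section~\ref{sec:pre}. Throughout, $\eps\in(0,1]$ and $\beta,\delta\in(0,\frac12]$
unless stated otherwise, and $C$ denotes a sufficiently large absolute constant.

An algorithm $A:M^m\to M$ is an \emph{$(r,D,\beta)$-aggregator} for a metric space $(M,d)$ if the following holds for every $c\in M$:
whenever at least $2m/3$ of the inputs lie in $B(c,r)$, the output lies in $B(c,Dr)$ with probability at least $1-\beta$.
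We call $D$ the \emph{distortion}.

\begin{theorem}[Definable metrics admit private aggregation]\label{thm:main}
Let $(M,d)$ be a definable or semialgebraic metric space. There are constants $D$ and $K$ such that for every $r>0$, all $\eps,\delta,\beta$, and every
\[ m\ \geq\ \frac{C}{\eps}\log\frac{K}{\beta\eps\delta}, \]
there is an $(\eps,\delta)$-differentially private $(r,D,\beta)$-aggregator with $m$ inputs.
If the space is semialgebraic of complexity $(k,s,\Delta)$, then one can take
\[ D=17k^2\qquad\text{and}\qquad \log K=(k+1)^{C}\log(s\Delta). \]
\end{theorem}

The sample-and-aggregate method~\cite{NRS07} now gives a generic transformation. Run the given estimator on $m$ disjoint samples
and aggregate the results. By Hoeffding's inequality, at least $2m/3$ of them are accurate except with probability $e^{-\Omega(m)}$.

\begin{corollary}[Estimation implies private estimation]\label{cor:estimation}
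Let $(M,d),D,K$ be as above. Let $\mathcal{P}$ be any family of distributions and let $\theta:\mathcal{P}\to M$.
Suppose that some estimator, given $n$ samples from any $P\in\mathcal{P}$, outputs a point of $B(\theta(P),r)$ with probability at least $3/4$.
Then some $(\eps,\delta)$-differentially private estimator, given $O\bigl(\frac{n}{\eps}\log\frac{K}{\beta\eps\delta}\bigr)$ samples,
outputs a point of $B(\theta(P),Dr)$ with probability at least $1-\beta$.
\end{corollary}

The distortion must grow polynomially with the dimension.

\begin{theorem}[Distortion linear in the dimension is necessary]\label{thm:lower}
For every $k\geq2$ there is a semialgebraic metric space in $\R^k$, given by linear inequalities, with the following property.
For every $m$, every $\eps>0$, and every $\delta\leq e^{-\eps}/(8km)$, it has no $(\eps,\delta)$-differentially private
$(1,D,\frac12)$-aggregator with $m$ inputs and $D<k/2$.
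\end{theorem}

Our last result concerns distribution-free learning.

\begin{theorem}[Online and private regression are equivalent for definable classes]\label{thm:regression}
A definable class $\cF$ of functions into $[0,1]$ is privately learnable if and only if it is online learnable.
In that case $O_{\cF,\alpha}\bigl(\frac1\eps\log\frac{1}{\beta\eps\delta}\bigr)$ examples suffice for excess error $\alpha$.
\end{theorem}

The ``only if'' part holds for all classes~\cite{JKT20}; the ``if'' part is new.
All of our upper bounds concern sample size. We make no claim about running time.

\section{Preliminaries}\label{sec:pre}

\subsection{Definability}

A subset of $\R^n$ is \emph{definable} if it is described by a first-order formula that uses $+,\times,<,\exp$ and real constants.
A function is definable if its graph is. A metric space $(M,d)$ is definable if $M\subseteq\R^k$ and $d$ are.
Suprema and infima of definable functions over definable sets are definable when they are finite.

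A metric space is \emph{semialgebraic of complexity $(k,s,\Delta)$}, where $s,\Delta\geq2$, if $M\subseteq\R^k$ and for every $\rho\geq0$ the set
$\{(x,y)\in M^2: d(x,y)\leq\rho\}$ is a Boolean combination of at most $s$ polynomial inequalities of degree at most $\Delta$.
The coefficients are unrestricted and may depend on $\rho$ in any way.

Wilkie~\cite{Wil96} proved that the real exponential field is o-minimal. We use the following standard consequences~\cite{vdD98,Las92}.
In a definable family of subsets of $\R$, the number of connected components is bounded.
A definable family of sets has finite VC dimension and finite dual VC dimension.
For every $n$, the domain of a definable function of one variable splits into finitely many points and open intervals, such that on each
interval the function is $C^n$ and each of its first $n$ derivatives has a constant sign (possibly zero).
The last statement also holds in elementary extensions.

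We need two further results. The first is quantitative quantifier elimination.

\begin{theorem}[{\cite[Chapter 14]{BPR06}}]\label{thm:qe}
Consider a first-order formula over the real field with $O(1)$ blocks of quantifiers and $v\geq2$ variables in total,
involving $s$ polynomials of degree at most $\Delta$. It is equivalent to a quantifier-free formula in which both the number of polynomials and their degrees
are at most $(s\Delta)^{v^{O(1)}}$.
\end{theorem}

The second says that definable functions are given piecewise by nonsingular systems of equations.

\begin{theorem}[\cite{Wil96}; see also {\cite[Section 4]{JW08}}]\label{thm:wilkie}
Let $\R^*$ be an elementary extension of the real exponential field, and let $F$ be a function on an interval of $\R^*$ that is definable with parameters.
After removing finitely many points, on each remaining interval $F$ is the first coordinate of a definable $C^1$ solution $y(t)=(y_1(t),\dots,y_n(t))$ of a system
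\[ Q_i(t,y_1,\dots,y_n,e^t,e^{y_1},\dots,e^{y_n})=0,\qquad i=1,\dots,n. \]
Here the $Q_i$ are polynomials over $\R^*$, and the Jacobian determinant of the system with respect to $y$ does not vanish along the solution.
\end{theorem}

By Cramer's rule, the $\R^*$-algebra generated by $t,e^t$, the functions $y_i,e^{y_i}$, and the reciprocal of the determinant
is closed under differentiation. So, on each of these intervals, \emph{$F$ belongs to a finitely generated algebra of functions that is closed under differentiation}.

\subsection{Learning real-valued functions}

A class $\cF=\{f_\theta:\theta\in\Theta\}$ of functions $X\to[0,1]$ is definable if $\Theta$, $X$ and the map $(\theta,x)\mapsto f_\theta(x)$ are.
For a distribution $P$ on $X\times[0,1]$ let $L_P(h)=\Ex_{(x,y)\sim P}|h(x)-y|$.
A learner is \emph{$(\alpha,\beta)$-accurate} if for every $P$, with probability at least $1-\beta$ its output satisfies
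$L_P(h)\leq\inf_{f\in\cF}L_P(f)+\alpha$. The output need not belong to $\cF$.

\paragraph{Sequential fat-shattering dimension}
Consider a complete binary tree whose internal nodes are labelled by pairs $(x,s)\in X\times\R$.
It is \emph{$\eta$-shattered} by $V\subseteq\cF$ if for every root-to-leaf path some $f\in V$ satisfies $f(x)\geq s+\eta$ at each
node where the path turns right, and $f(x)\leq s-\eta$ at each node where it turns left.
The largest depth of such a tree is $\sfat_\eta(V)$, and $\sfat_\eta(\emptyset)=-1$.
The class $\cF$ is online learnable if and only if $\sfat_\eta(\cF)<\infty$ for every $\eta>0$~\cite{RST15}; the reader may take this as the definition.

\subsection{Privacy}

An algorithm $A$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[A(S)\in E]\leq e^\eps\Pr[A(S')\in E]+\delta$
for all events $E$ and all inputs $S,S'$ that differ in one entry.
A class is \emph{privately learnable} if for all $\alpha,\beta,\eps$ there is a constant $b$ such that for every $\delta\leq1/4$
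there is an $(\alpha,\beta)$-accurate $(\eps,\delta)$-differentially private learner that uses at most $\log^b(1/\delta)$ examples.

The only private algorithm we use is the choosing mechanism. Given $m$ sets of size at most $K$ in an arbitrary universe, it finds an element whose number of occurrences
is within $O\bigl(\frac1\eps\log\frac{Km}{\beta\eps\delta}\bigr)$ of the maximum. In particular:

\begin{lemma}[\cite{BNS16,BNSV15}]\label{lem:choose}
Let $m\geq\frac C\eps\log\frac{K}{\beta\eps\delta}$. There is an $(\eps,\delta)$-differentially private algorithm whose $m$ entries are sets of size at most $K$,
with the following guarantee. If some element belongs to at least $2m/3$ of the sets, then with probability at least $1-\beta$
the output belongs to more than $m/3$ of them.
\end{lemma}

\subsection{Additional notations}

We write $\log$ for the logarithm in base two, and $|I|$ for the length of an interval $I$.
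A \emph{chain} is a sequence $\bI=(I_1\subseteq\dots\subseteq I_N)$ of $N\geq2$ nonempty bounded intervals of $\R$.
The intervals may be open, closed, half-open, or single points.
Two chains $\bI,\bJ$ with the same number of terms are \emph{interleaved} if
\[ I_t\subseteq J_{t+1}\quad\text{and}\quad J_t\subseteq I_{t+1}\qquad\text{for all }1\leq t<N. \]
If $|I_3|>0$, and $h,n$ are integers with $n\geq2$, $h-n\geq3$ and $h+n\leq N$, the \emph{derived chain} $\partial_{h,n}\bI$ consists of the intervals
\[ \bigl[\,\log|I_{h-t}|-1,\ \log|I_{h+t}|+1\,\bigr],\qquad t=1,\dots,n. \]
If $\bI,\bJ$ are interleaved and $|I_2|>0$, then $|J_3|>0$, and $\partial_{h,n}\bI$ and $\partial_{h,n}\bJ$ are interleaved as well.

\section{Private aggregation in definable metrics}\label{sec:upper}

This section proves Theorem~\ref{thm:main}.

\subsection{Proof overview}

By Lemma~\ref{lem:choose}, it suffices to give every point a short list of nearby points so that all lists in a small ball share an element.
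We construct the shared element one coordinate at a time, as in~\cite{BMNS19}.
Suppose that the first few coordinates have been fixed. The values of the next coordinate that can be completed to a point within distance
$r,2r,3r,\dots$ of the center form an increasing sequence of subsets of the line. Following one connected component gives a chain.
By the triangle inequality, every point near the center sees an interleaved chain.

\paragraph{Agreeing on a point of a chain}
To agree on a point it is enough to agree on the spacing of a grid, where the spacing lies between the lengths of an early and a late interval.
This is the same problem for the logarithms of the lengths, that is, for a derived chain.
The recursion is due to Beimel, Nissim and Stemmer~\cite{BNS16}. On a domain of size $n$ it stops after $\log^*n$ steps.
On $\R$ it need not stop. It does stop once two nearby intervals have comparable lengths, because their common scale can then be guessed.

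\paragraph{The recursion stops for definable chains}
The main step is to show that this happens after boundedly many rounds. In the semialgebraic case the lengths are algebraic functions
of fewer than $2k$ numbers, so any $2k+1$ ratios of lengths satisfy a polynomial equation.
Two monomials of that equation must have similar size. This gives an approximate linear relation among the logarithms of the ratios, and
so the recursion stops after one round. With exponentiation more rounds may be needed. However, an endless recursion would produce infinitely many algebraically
independent iterated logarithmic derivatives of one definable function, which Theorem~\ref{thm:wilkie} rules out.

The comparison of monomials is the usual proof that the rational rank of a valuation is bounded by a transcendence degree.
Rosenlicht~\cite{Ros83} combined this bound with logarithmic derivatives to limit the growth of solutions of differential equations, and
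Section~\ref{sec:exp} adapts his idea. A related collapse to two logarithmic scales appears in the work of Bukh and Matou\v{s}ek~\cite{BM14} on semialgebraic Ramsey numbers.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{definition}[Regular chain]\label{def:regular}
Fix $\Lambda\geq2$ and a finite set $\Gamma\subset(0,\infty)$. A chain $\bI$ with $N$ terms is \emph{$0$-regular} if at least one of the following holds:
\begin{enumerate}
\item[(a)] $|I_2|=0$;
\item[(b)] $|I_{t+2}|\leq\Lambda|I_t|$ for some $2\leq t\leq N-2$;
\item[(c)] $\gamma/\Lambda\leq|I_t|\leq\Lambda\gamma$ for some $t\geq2$ and some $\gamma\in\Gamma$.
\end{enumerate}
It is \emph{$(j+1)$-regular} if it is $j$-regular or has a $j$-regular derived chain.
\end{definition}

\begin{lemma}[Regular chains contain a point that can be guessed]\label{lem:guess}
For all $N,\Lambda,\Gamma,j$ one can assign to every chain $\bJ$ with at most $N$ terms a set $G_j(\bJ)\subset\R$ with
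\[ |G_j(\bJ)|\leq(CN^2)^{j+1}(|\Gamma|+1)\log\Lambda, \]
so that the last interval of every $j$-regular chain $\bI$ with at most $N$ terms contains a point that belongs to $G_j(\bJ)$ for all $\bJ$ interleaved with $\bI$.
\end{lemma}

We apply this to the following chains. Let $\phi(x)=x/(1+|x|)$, an increasing bijection from $\R$ to $(-1,1)$.
For $i\leq k$, $c\in M$, $a\in\R^{i-1}$ and $\rho\geq0$ put
\[ \Pi_i(c,a,\rho)=\bigl\{\phi(y_i):\ y\in B(c,\rho),\ (y_1,\dots,y_{i-1})=a\bigr\}. \]
The number of connected components of these sets is bounded by some $B_0$.
In the semialgebraic case $\log B_0\leq(k+1)^{O(1)}\log(s\Delta)$, by Theorem~\ref{thm:qe}.

Fix $N$ and $r>0$. A \emph{section chain of $(c,a)$} is a chain $(I_1,\dots,I_N)$ in which each $I_t$ is a connected component of
$\Pi_i\bigl(c,a,((i-1)N+t)r\bigr)$. Such a chain is determined by $I_1$, so each pair $(c,a)$ has at most $B_0$ of them.

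\begin{lemma}[Semialgebraic chains are regular]\label{lem:semi}
Let $(M,d)$ be semialgebraic of complexity $(k,s,\Delta)$ and let $N=8k+7$. For every $r>0$ there are $\Lambda$ and $\Gamma$, with
$\log\Lambda$ and $\log(|\Gamma|+1)$ at most $(k+1)^{O(1)}\log(s\Delta)$, for which all section chains are $1$-regular.
\end{lemma}

\begin{lemma}[Definable chains are regular]\label{lem:exp}
Let $(M,d)$ be definable. There are $N,\Lambda,j$ such that for every $r>0$ all section chains are $j$-regular, with $\Gamma=\emptyset$.
\end{lemma}

These three lemmas are proved in the next three subsections. They imply the following geometric statement.

\begin{theorem}[Rounding]\label{thm:round}
Let $(M,d)$ be definable or semialgebraic. There are $D_0,K$ such that for every $r>0$ one can assign to each $x\in M$ a list
$\cL(x)\subseteq M$ of size at most $K$ with the following property: for every $c\in M$ there is $z(c)\in B(c,D_0r)$ that belongs to $\cL(x)$ for all $x\in B(c,r)$.
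In the semialgebraic case $D_0=8k^2+7k$ and $\log K\leq(k+1)^{O(1)}\log(s\Delta)$.
\end{theorem}

\begin{proof}
Take $N,\Lambda,\Gamma,j$ from Lemma~\ref{lem:semi} or Lemma~\ref{lem:exp}, and let $D_0=kN$.
Let $\cL(x)$ consist of all $z\in M$ such that for every $i\leq k$ we have $\phi(z_i)\in G_j(\bJ)$ for some section chain $\bJ$ of
$(x,(z_1,\dots,z_{i-1}))$. Then $|\cL(x)|\leq(B_0\max_{\bJ}|G_j(\bJ)|)^k$, which gives the bound on $K$.

Given $c$, we choose the coordinates of $z=z(c)$ in order. Before step $i$ we maintain that $a=(z_1,\dots,z_{i-1})$ extends to a point
$y\in B(c,(i-1)Nr)$. For $i=1$ take $y=c$. Let $\bI$ be the section chain of $(c,a)$ whose intervals contain $\phi(y_i)$.
It is $j$-regular. Choose $z_i$ so that $\phi(z_i)\in I_N$ is the point given by Lemma~\ref{lem:guess}.
Since $I_N\subseteq\Pi_i(c,a,iNr)$, the invariant is maintained. In the end $z\in B(c,kNr)$.

Now let $x\in B(c,r)$, and consider step $i$. We have $d(x,y)\leq((i-1)N+1)r$, so $(x,a)$ has a section chain $\bJ$ whose intervals contain $\phi(y_i)$.
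By the triangle inequality, $\Pi_i(c,a,\rho)\subseteq\Pi_i(x,a,\rho+r)$ and $\Pi_i(x,a,\rho)\subseteq\Pi_i(c,a,\rho+r)$ for every $\rho$.
Passing to the components of $\phi(y_i)$ shows that $\bI$ and $\bJ$ are interleaved. Hence $\phi(z_i)\in G_j(\bJ)$ for every $i$, and $z\in\cL(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replace each input $x$ by the set $\cL(x)\cap B(x,(D_0+1)r)$ and apply Lemma~\ref{lem:choose}.
Changing one input changes one set, so the algorithm is private.
If at least $2m/3$ inputs lie in $B(c,r)$, then all of their sets contain $z(c)$.
With probability at least $1-\beta$ the output belongs to more than $m/3$ sets, and hence to the set of some input in $B(c,r)$.
Its distance from $c$ is then at most $(D_0+2)r$. Finally, $8k^2+7k+2\leq17k^2$.
\end{proof}

Theorem~\ref{thm:round} can be restated without reference to privacy. The fibers of the map $c\mapsto z(c)$ have diameter at most $2D_0r$,
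and a set of diameter at most $r$ meets at most $K$ of them. In the terminology of~\cite{LS05},
\emph{every metric space definable in the real exponential field has finite Nagata dimension}.

\subsection{Proof of Lemma~\ref{lem:guess}}

Let $y(\bJ)$ be the midpoint of $J_1$. For $w>0$ let $\grid(\bJ,w)$ be the set of integer multiples of $w$ within distance $10w$ of $y(\bJ)$.
It has at most $21$ elements. Write $I_{\rm last}$ for the last interval of $\bI$, and call $w$ \emph{suitable for $\bI$} if
\[ |I_2|\leq8w\qquad\text{and}\qquad 2w\leq|I_{\rm last}|. \]

\begin{claim}\label{cl:grid}
If $w$ is suitable for $\bI$, then some point of $I_{\rm last}$ belongs to $\grid(\bJ,w)$ for all $\bJ$ interleaved with $\bI$.
\end{claim}

\begin{proof}
The part of $I_{\rm last}$ within distance $2w$ of $y(\bI)$ is an interval of length at least $2w$, so it contains a multiple $z$ of $w$.
Both $y(\bI)$ and $y(\bJ)$ lie in $I_2$. Therefore $|z-y(\bJ)|\leq2w+8w$.
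\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
Let $G_0(\bJ)$ consist of $y(\bJ)$ and of the sets $\grid(\bJ,w)$, where $w$ ranges over the integer powers of two
that are within a factor $4\Lambda$ of some positive $|J_t|$ or of some $\gamma\in\Gamma$.
Its size is $O((N+|\Gamma|)\log\Lambda)$.

Let $\bI$ be $0$-regular and let $\bJ$ be interleaved with it. If (a) holds, then $I_2$ is a single point, and this point is $y(\bJ)$.
Otherwise let $t$ be as in (b) or (c), and let $w$ be the power of two with $|I_t|/4<w\leq|I_t|/2$. This $w$ is suitable.
In case (b) we have $|I_t|\leq|J_{t+1}|\leq|I_{t+2}|\leq\Lambda|I_t|$, so $w$ is within a factor $4\Lambda$ of $|J_{t+1}|$.
In case (c) it is within a factor $4\Lambda$ of $\gamma$. In both cases Claim~\ref{cl:grid} gives the required point.

For the induction step define
\[ G_{j+1}(\bJ)=G_j(\bJ)\ \cup\ \bigcup_{h,n}\ \bigcup_{\sigma\in G_j(\partial_{h,n}\bJ)}\grid(\bJ,2^{\sigma-2}), \]
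where $(h,n)$ ranges over the pairs for which $\partial_{h,n}\bJ$ is defined. The size bound grows by a factor of at most $1+21N^2$.
Let $\bI$ be $(j+1)$-regular but not $j$-regular. Then $|I_2|>0$ and some $\partial_{h,n}\bI$ is $j$-regular.
By induction, its last interval contains a point $\sigma$ that belongs to $G_j(\partial_{h,n}\bJ)$ for all $\bJ$ interleaved with $\bI$.
This point satisfies $|I_{h-n}|/2\leq2^\sigma\leq2|I_{h+n}|$. So $w=2^{\sigma-2}$ is suitable, and Claim~\ref{cl:grid} applies again.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:semi}}

Put $p=2k$, $n=2p+2$ and $h=n+3$, so that $N=h+n$. Fix $r$ and $i\leq k$; at the end we take the largest $\Lambda$ and the union of the sets $\Gamma$ over all $i$.
Chains with $|I_2|=0$ are $0$-regular. For any other section chain $\bI$ define
\[ \xi_q=\frac{4\,|I_{h+2q}|}{|I_{h-2q}|}\qquad\text{and}\qquad u_q=\log\xi_q,\qquad q=1,\dots,p+1. \]
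Then $u_q$ is the length of term number $2q$ of $\partial_{h,n}\bI$, and $2\leq u_1\leq\dots\leq u_{p+1}$. We show that $\partial_{h,n}\bI$ is $0$-regular.

\begin{claim}\label{cl:poly}
There is $E\leq(s\Delta)^{(k+1)^{O(1)}}$, and a set of at most $E$ nonzero polynomials of degree at most $E$,
such that each of these vectors $\xi=(\xi_1,\dots,\xi_{p+1})$ is a zero of one of the polynomials.
\end{claim}

\begin{proof}
Let $\Sigma\subseteq\R^{p+1}$ be the set of all these vectors. A section chain is specified by $c$, $a$ and a point $u\in I_1$.
A number $v$ belongs to $I_t$ if and only if every number between $u$ and $v$ belongs to $\Pi_i(c,a,((i-1)N+t)r)$, which is a formula with two blocks of quantifiers.
The endpoints of $I_t$ are its infimum and supremum. So $\Sigma$ is described by a formula with $O(1)$ blocks of quantifiers, $O(k^2)$ variables, and
$s\cdot(k+1)^{O(1)}$ polynomials of degree at most $\Delta$. By Theorem~\ref{thm:qe}, membership in $\Sigma$ is determined by the signs
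of at most $E$ nonzero polynomials of degree at most $E$.

Each $(c,a)\in\R^{k+i-1}$ contributes finitely many vectors, so $\dim\Sigma\leq k+i-1<p+1$. Thus $\Sigma$ has empty interior.
If none of the polynomials vanished at some $\xi\in\Sigma$, then their signs would be constant near $\xi$, and $\xi$ would be an interior point.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:semi}]
Each polynomial of Claim~\ref{cl:poly} has at most $T=(E+1)^{p+1}$ monomials.
Let $\Gamma$ consist of $1$ and of all nonzero numbers $\bigl|\log|e/e'|\bigr|$, where $e,e'$ are nonzero coefficients of one of these polynomials.
Put $A=pE+\log T$ and $\Lambda=2A$. Then $|\Gamma|\leq1+ET^2$, so the stated bounds hold.

Let $Q$ be one of the polynomials with $Q(\xi)=0$. All coordinates of $\xi$ are positive, so $Q$ has at least two monomials, and
at $\xi$ the largest one in absolute value is at most $T$ times the second largest. Taking the logarithm of their ratio gives
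\[ \Bigl|\sum_{q=1}^{p+1}n_qu_q-b\Bigr|\leq\log T, \]
where the $n_q$ are integers, not all zero, $|n_q|\leq E$, and $|b|\in\Gamma\cup\{0\}$.
Let $q$ be the largest index with $n_q\neq0$, and put $u_0=1$. Then
\[ |n_qu_q-b|\leq A\,u_{q-1}. \]
Suppose first that $u_q\leq\Lambda u_{q-1}$. If $q\geq2$, the derived chain satisfies (b) with $t=2q-2$. If $q=1$, it satisfies (c) with $t=2$ and $\gamma=1$.
Otherwise $|n_qu_q-b|<u_q/2$, and so $u_q/2\leq|b|\leq(E+1)u_q$. Since $E+1\leq\Lambda$, the derived chain satisfies (c) with $t=2q$ and $\gamma=|b|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exp}}\label{sec:exp}

The proof is by compactness. Let $\R^*$ be the ultrapower of the real exponential field with respect to a nonprincipal ultrafilter on $\N$.
An element is \emph{finite} if its absolute value is bounded by an ordinary integer, and \emph{infinite} otherwise.
It is \emph{infinitesimal} if it is zero or has an infinite reciprocal. In this subsection all functions are definable in $\R^*$ with parameters.
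A \emph{rational interval} is a nonempty open interval of $\R^*$ whose endpoints are ordinary rationals.
Every rational interval has a rational subinterval that avoids any given finite set. So, after shrinking, a function can be
assumed to be $C^2$ with first and second derivatives of constant sign.

An \emph{increment} of a function $F$ is a difference $F(t')-F(t)$, where $t\neq t'$ are ordinary rationals in its domain.

\begin{definition}[Wild function]
A function $F$ on a rational interval $U$ is \emph{$0$-wild} if all of its increments are infinite.
It is \emph{$(j+1)$-wild} if it is $0$-wild and, for all rationals $\mu$ and $\tau>0$ with $[\mu-\tau,\mu+\tau]\subset U$, the function
\[ F_\mu(t)=\ln|F(\mu+t)-F(\mu-t)| \]
is $j$-wild on $(0,\tau)$. It is \emph{wild} if it is $j$-wild for every $j$.
\end{definition}

Only the values at rational points matter here. Wildness is preserved by passing to a rational subinterval, by negating the function,
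and by reflecting the argument or translating it by a rational. We also have the following perturbation rule.
\begin{equation}\label{eq:perturb}
\parbox{0.85\textwidth}{If $F$ is $j$-wild, and the ratio of each increment of $G$ to the corresponding increment of $F$ is infinitesimally close to $1$, then $G$ is $j$-wild.
In particular, this applies if $G-F$ is finite at every rational.}
\end{equation}
This follows by induction on $j$, since $G_\mu-F_\mu$ is then finite at every rational.

Lemma~\ref{lem:exp} follows from the next two lemmas.

\begin{lemma}\label{lem:limit}
If Lemma~\ref{lem:exp} fails, then there is a wild function.
\end{lemma}

\begin{lemma}\label{lem:nowild}
There is no wild function.
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:limit}}

\begin{proof}
For $\omega=(i,c,a,u,\rho_0,\rho_1)$ with $\rho_0,\rho_1\geq0$, and for $t\in[0,1]$, let $\ell_\omega(t)$ be the length of the component of
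$\Pi_i(c,a,\rho_0+t\rho_1)$ that contains $u$, or $0$ if there is none. This is a definable family of nondecreasing functions.
The lengths of any section chain, for any $N$ and $r$, are $\ell_\omega(1/N),\ell_\omega(2/N),\dots,\ell_\omega(1)$ for some $\omega$.

If Lemma~\ref{lem:exp} fails, then for every $\nu\geq2$ there is a section chain $\bI^\nu$ with $N=\nu!$ terms that is not $\nu$-regular for $\Lambda=\nu$ and $\Gamma=\emptyset$.
Let $\omega_\nu$ be its parameter, and let $\ell$ be the function on $[0,1]\subset\R^*$ with parameter $(\omega_\nu)_\nu$.
We have $\ell(t)>0$ at every rational $t\in(0,1]$, since otherwise almost all $\bI^\nu$ would satisfy (a).

Let $\mathcal{D}$ be the smallest collection of functions that contains $\ell$ on $(0,1)$ and is closed under the operations
\[ \lambda\ \longmapsto\ \tilde\lambda,\qquad \tilde\lambda(t)=2+\log\lambda(\mu+t)-\log\lambda(\mu-t)\quad\text{on }(0,\tau), \]
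where $\mu,\tau$ are rationals and $[\mu-\tau,\mu+\tau]$ lies in the domain of $\lambda$.
Every rational is a multiple of $1/\nu!$ for large $\nu$. So, for each $\lambda\in\mathcal{D}$ and almost all $\nu$, the $\nu$-th coordinate of $\lambda$,
evaluated at the multiples of $1/\nu!$, gives the lengths of a chain obtained from $\bI^\nu$ by a fixed number of derivations.
This chain violates (b) with $\Lambda=\nu$. As $\lambda$ is nondecreasing, it follows that $\lambda(t')/\lambda(t)$ is infinite for all rationals $t<t'$ in its domain.
In other words, $\ln\lambda$ is $0$-wild for every $\lambda\in\mathcal{D}$.

It follows that $\tilde\lambda$ is infinite at every rational. Hence $(\ln\lambda)_\mu=\ln\bigl((\tilde\lambda-2)\ln2\bigr)$ differs from $\ln\tilde\lambda$ by a finite amount at every rational.
By \eqref{eq:perturb} and induction on $j$, the function $\ln\lambda$ is $j$-wild for every $\lambda\in\mathcal{D}$ and every $j$.
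\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:nowild}}

We need two claims. In both we may assume that the given function is $C^2$, convex, and has positive derivative:
shrink the interval, and then negate the function or reflect the argument as needed.

\begin{claim}\label{cl:smaller}
If $H$ is $0$-wild, then on some rational subinterval $H'$ does not vanish and the ratio of each increment of $\ln|H'|$ to the corresponding increment of $H$ is infinitesimal.
\end{claim}

\begin{proof}
Fix a rational $t_0$ in the domain and let $Y=H-H(t_0)$. Pass to a rational subinterval to the right of $t_0$ on which $(1/Y)'$ is monotone.
The function $1/Y$ is infinitesimal at the rationals of this subinterval. Its derivative at such a point lies between the slopes of two chords with rational endpoints,
so it is infinitesimal too. Thus $H'\leq Y^2$ at these points. By convexity, also $H'(t)\geq Y(t)/(t-t_0)\geq1$.
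For rationals $t<t'$ we get, using convexity again,
\[ 0\leq\ln H'(t')-\ln H'(t)\leq2\ln Y(t')\qquad\text{and}\qquad H(t')-H(t)\geq\frac{t'-t}{t'-t_0}\,Y(t'). \]
Since $Y(t')$ is infinite, the ratio is infinitesimal.
\end{proof}

\begin{claim}\label{cl:derivative}
If $F$ is wild, then $\ln|F'|$ is defined and wild on some rational subinterval.
\end{claim}

\begin{proof}
Choose rationals $\mu,\tau$ with $[\mu-\tau,\mu+\tau]$ in the domain, and let $H=\ln(F-F(\mu))$ on $(\mu,\mu+\tau)$.
As $F$ is increasing and convex,
\[ F(\mu+t)-F(\mu)\ \leq\ F(\mu+t)-F(\mu-t)\ \leq\ 2\bigl(F(\mu+t)-F(\mu)\bigr). \]
So $H(\mu+t)$ differs from $F_\mu(t)$ by at most $\ln2$, and $H$ is wild by \eqref{eq:perturb}.
Now $\ln F'=H+\ln H'$. By Claim~\ref{cl:smaller} and \eqref{eq:perturb}, this function is wild on a rational subinterval.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nowild}]
Suppose that $F$ is wild. By Theorem~\ref{thm:wilkie}, after shrinking the interval, $F$ belongs to an $\R^*$-algebra of functions that is closed under differentiation
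and has $g$ generators, for some ordinary integer $g$. Define $G_0=F$ and $G_{j+1}=\ln|G_j'|$.
By the two claims, on some rational subinterval the functions $G_0,\dots,G_{g+1}$ are all defined and wild,
and the increments of each are infinitesimal compared with those of its predecessor.

Let $z_j=G_j'$ for $0\leq j\leq g$. These functions do not vanish on the subinterval, and $z_{j+1}=z_j'/z_j$.
By induction, each $z_j$ is a quotient of two nonvanishing elements of the algebra, that is, a rational expression in the $g$ generators.
Any $g+1$ rational functions of $g$ variables are algebraically dependent. Hence $Q(z_0,\dots,z_g)=0$ on the subinterval, for some nonzero polynomial $Q$ over $\R^*$.

At every rational $t$, the two monomials of $Q$ that are largest in absolute value are within a finite factor of each other.
There are finitely many pairs of monomials, so the same pair occurs at two rationals $t\neq t'$.
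Take logarithms of the two ratios and subtract. The coefficients of $Q$ cancel, and since $\ln|z_j|=G_{j+1}$ we find that
\[ \sum_{j=0}^{g}n_j\bigl(G_{j+1}(t')-G_{j+1}(t)\bigr)\quad\text{is finite} \]
for some ordinary integers $n_j$, not all zero. But the first nonzero term is infinite, and all later terms are infinitesim'\!\!\!\phantom{'}al compared with it. This is a contradiction.
\end{proof}

\section{A lower bound on the distortion}\label{sec:lower}

The space we use is a form of Kalton's interlacing graph~\cite{Kal07}. The argument is the Ramsey and packing method of~\cite{Bun16,ALMM19}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $M=\{x\in\R^k: x_1<\dots<x_k\}$ and
\[ d(x,y)=\max_{t\in\R}\ \bigl|\,\#\{i:x_i\leq t\}-\#\{i:y_i\leq t\}\,\bigr|. \]
For an integer $\rho\geq0$ we have $d(x,y)\leq\rho$ if and only if $x_i\leq y_{i+\rho}$ and $y_i\leq x_{i+\rho}$ for all $i\leq k-\rho$.
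So the space is given by $O(k)$ linear inequalities.

Suppose that an aggregator as in the theorem exists, and let $Y$ denote coordinate $\lceil k/2\rceil$ of its output.
Put $n=km$. For a set $Z=\{z_1<\dots<z_n\}\subset\N$, let $S_Z$ be the input consisting of the points
\[ x^u=(z_u,z_{m+u},\dots,z_{(k-1)m+u}),\qquad u=1,\dots,m. \]
They all lie in $B(x^1,1)$. Moreover, if $d(x^1,y)<k/2$ then $z_1\leq y_{\lceil k/2\rceil}\leq z_n$.
Hence there is an index $i<n$ such that, on input $S_Z$, the event $Y\in[z_i,z_{i+1}]$ has probability at least $1/(2n)$. Color $Z$ by such an index.

By Ramsey's theorem, there is an infinite subset of $\N$ all of whose $n$-subsets have the same color $i$.
For any $T$, we can choose $n$-subsets $Z_1,\dots,Z_T$ of it that agree outside positions $i$ and $i+1$, and whose intervals $E_1,\dots,E_T$
between these two positions are pairwise disjoint. Each $S_{Z_t}$ differs from $S_{Z_1}$ in at most two entries. By privacy, on input $S_{Z_1}$,
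\[ \Pr[Y\in E_t]\ \geq\ e^{-2\eps}\Bigl(\frac1{2n}-(1+e^\eps)\delta\Bigr)\ \geq\ \frac{e^{-2\eps}}{4n}\qquad\text{for all }t\leq T. \]
This is impossible for $T>4ne^{2\eps}$.
\end{proof}

\section{Online learnable definable classes are privately learnable}\label{sec:regression}

This section proves the ``if'' part of Theorem~\ref{thm:regression}. The other part is recalled in Appendix~\ref{app:necessity}.
Fix a nonempty definable class $\cF$ with $\sfat_\eta(\cF)<\infty$ for all $\eta>0$, and write $\|\cdot\|$ for the uniform norm on $X$.

We will produce predictors that are within $O(\eta)$ of each other and then round them, which costs $O(D_0\eta)$ in accuracy.
For this to be small, the predictors must come from one definable class that does not depend on $\eta$. Medians provide such a class.
The following lemma uses the sparse majority technique of~\cite{MY16,HLM21}, and is proved in Appendix~\ref{app:median}.

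\begin{lemma}\label{lem:median}
There are a definable class $\cG\supseteq\cF$ of functions $X\to[0,1]$ and an integer $q'$ such that for every $\eta>0$ and every $\sigma:X\to[0,1]$ at least one of the following holds:
\begin{enumerate}
\item[(i)] there is $W\subseteq X$ with $|W|\leq q'$ such that every $f\in\cF$ satisfies $|f(x)-\sigma(x)|>3\eta$ for some $x\in W$;
\item[(ii)] there is $g\in\cG$ with $\|g-\sigma\|\leq4\eta$.
\end{enumerate}
\end{lemma}

The next lemma adapts the tournament of~\cite{BLM20,JKT20} so that its outputs lie in $\cG$.

\begin{lemma}\label{lem:stable}
For every $\eta\in(0,1)$ there are $n\in\N$, $\kappa>0$, and lists $\cC(S)\subseteq\cG$ of bounded size, indexed by $S\in X^n$, with the following property.
For every distribution $P$ on $X$ and every $f\in\cF$ there is $g^*\in\cG$ such that
\[ \Ex_{x\sim P}|g^*(x)-f(x)|\leq8\eta\qquad\text{and}\qquad \Pr_{S\sim P^n}\bigl[\exists g\in\cC(S):\ \|g-g^*\|\leq14\eta\bigr]\geq\kappa. \]
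\end{lemma}

\begin{proof}
Call the intervals $[i\eta,(i+1)\eta)$ \emph{bins}. A \emph{cell over} a finite set $A\subseteq X$ is a nonempty subclass of $\cF$ obtained by prescribing the bin of the value at each point of $A$.
Let $V$ be a cell and let $x\in X$. Consider the bins to which the value at $x$ can be restricted without decreasing $\sfat_\eta(V)$.
Their indices differ by at most $2$, since otherwise two of them would give a deeper shattered tree rooted at $x$.
Let $\sigma_V(x)$ be the left endpoint of the lowest such bin, or $0$ if there is none. Then
\begin{equation}\label{eq:drop}
\text{if $|v-\sigma_V(x)|>3\eta$, restricting the value at $x$ to the bin of $v$ decreases $\sfat_\eta(V)$.}
\end{equation}

Apply Lemma~\ref{lem:median} to $\sigma_V$. If (i) holds, let $W(V)$ be the resulting set and let $g_V\in\cG$ be arbitrary.
Otherwise let $W(V)=\emptyset$ and let $g_V$ be as in (ii).
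For two cells, let $W(V,V')$ consist of one point at which $|\sigma_V-\sigma_{V'}|>6\eta$, or be empty if there is no such point.
(These choices can be made definably~\cite{vdD98}, so the events below are measurable.)

Define a finite set $A(S)\subseteq X$ for each sequence $S$ whose length is a power of two. For a single point, $A(x)=\{x\}$.
For $S,S'$ of equal length, $A(SS')$ is the union of $A(S)$, $A(S')$, and all sets $W(V),W(V'),W(V,V')$, where $V$ is a cell over $A(S)$ and $V'$ is a cell over $A(S')$.
The size of $A(S)$ is bounded in terms of $\eta$, $q'$ and the length of $S$.
Put $d_0=\sfat_\eta(\cF)$ and $n=2^{d_0}$. Let $\cC(S)$ consist of all $g_V$, where $V$ is a cell over $A(S')$ and $S'$ is a prefix of $S$ whose length is a power of two.

Now fix $P$ and $f$. Let $V(S)$ be the cell over $A(S)$ that contains $f$, and let
\[ E_j=\bigl\{S\in X^{2^j}:\ \sfat_\eta(V(S))\leq d_0-j\bigr\}. \]
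Put $\kappa_0=1$ and $\kappa_{j+1}=\eta\kappa_j^2/2$. Since $E_0=X$ and $E_{d_0+1}=\emptyset$, some $j\leq d_0$ satisfies
$\Pr[E_j]\geq\kappa_j$ and $\Pr[E_{j+1}]<\kappa_{j+1}$. By averaging, there is $S^*\in E_j$ with
\[ \Pr_{S'\sim P^{2^j}}[S^*S'\in E_{j+1}]\ \leq\ \eta\kappa_j/2. \]
Write $V^*=V(S^*)$ and $g^*=g_{V^*}$.

With probability at least $\kappa_j/2$ we have $S'\in E_j$ and $S^*S'\notin E_{j+1}$.
For such $S'$, property \eqref{eq:drop} shows that $f$ is within $3\eta$ of both $\sigma_{V^*}$ and $\sigma_{V(S')}$ at every point of $A(S^*S')$.
Therefore $W(V^*)$, $W(V(S'))$ and $W(V^*,V(S'))$ are all empty. This gives
\[ \|g^*-\sigma_{V^*}\|\leq4\eta\qquad\text{and}\qquad \|g_{V(S')}-g^*\|\leq4\eta+6\eta+4\eta. \]
So the second assertion holds with $\kappa=\kappa_{d_0}/2$.

Finally, if the first point $x$ of $S'$ satisfies $|f(x)-\sigma_{V^*}(x)|>3\eta$, then $S^*S'\in E_{j+1}$ by \eqref{eq:drop}.
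Hence such points have probability at most $\eta$, and $\Ex|g^*-f|\leq4\eta+3\eta+\eta$.
\end{proof}

\begin{proof}[Proof of the ``if'' part of Theorem~\ref{thm:regression}]
The uniform distance is a definable metric on the parameter set of $\cG$. Let $D_0$ be its constant from Theorem~\ref{thm:round}.
Choose $\eta$ with $(8+14D_0)\eta\leq\alpha/4$, and take the lists $\cL$ at scale $r=14\eta$.

Fix a distribution $P$ on labelled examples. Let $\mathrm{opt}=\inf_{\cF}L_P$, and choose $f\in\cF$ with $L_P(f)\leq\mathrm{opt}+\alpha/4$.
Let $g^*$ be given by Lemma~\ref{lem:stable} for $f$ and the marginal of $P$, and put $z^*=z(g^*)$. Then $L_P(z^*)\leq\mathrm{opt}+\alpha/2$.

The learner splits its input into $m$ blocks, each of size $O_{\cF,\alpha}(1)$, and computes one list from each block.
It first takes $\lceil3/\kappa\rceil$ disjoint unlabelled samples $S$ of size $n$ from the block, and forms the union of $\cL(g)$ over all of them and all $g\in\cC(S)$.
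This union has bounded size, and it contains $z^*$ with probability at least $0.95$.
The rest of the block defines an empirical loss $\hat L$. The learner keeps those $z$ in the union for which $\hat L(z)\leq\inf_{\cF}\hat L+3\alpha/4$.

Since $\cG$ is definable, the VC theorem shows that a bounded number of examples ensures $|\hat L-L_P|\leq\alpha/8$ on all of $\cG$ with probability at least $0.95$.
Hence, with probability at least $0.9$, the block is \emph{good}: its list contains $z^*$, and every element of its list has loss at most $\mathrm{opt}+\alpha$.

The learner applies Lemma~\ref{lem:choose}, with confidence parameter $\beta/2$, to the $m$ lists. Each example affects only one list, so the learner is private.
For a suitable $m=O_{\cF,\alpha}\bigl(\frac1\eps\log\frac1{\beta\eps\delta}\bigr)$, with probability at least $1-\beta$ at least $2m/3$ blocks are good and the output belongs to more than $m/3$ lists.
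It then belongs to the list of a good block.
\end{proof}

\section{Conclusion}

Infinite ordered domains obstruct private learning. They do not obstruct private estimation in a definable metric, where they cost only a constant factor in accuracy.
For definable real-valued classes this restores the equivalence between private and online learning.

Two questions remain open. The first is whether the optimal distortion for semialgebraic metrics is $\Theta(k)$; our bounds place it between $k/2$ and $17k^2$.
The second is whether Theorem~\ref{thm:main} holds in every o-minimal expansion of the real exponential field.
The only step of our proof that needs more than o-minimality is the use of Theorem~\ref{thm:wilkie} in Lemma~\ref{lem:nowild}.

\appendix

\section{Proof of Lemma~\ref{lem:median}}\label{app:median}

The relation $|f_\theta(x)-v|\leq\tau$ between $\theta$ and the triple $(x,v,\tau)$ is definable, so it has finite VC dimension in both directions.
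By the VC theorem there are an integer $q'$ and an odd integer $q$, depending only on $\cF$, with the following two properties for every $\sigma$ and $\tau$.
\begin{enumerate}
\item For every finitely supported distribution on $X$ there is a set of at most $q'$ points such that each $f\in\cF$ that is within $\tau$ of $\sigma$ on this set
is within $\tau$ of $\sigma$ with probability at least $2/3$.
\item Suppose that under some finitely supported distribution on $\cF$, every $x$ in a set $A$ satisfies $|f(x)-\sigma(x)|\leq\tau$ with probability at least $2/3$.
Then there are $q$ functions in $\cF$, not necessarily distinct, a majority of which satisfy this at each $x\in A$.
Their pointwise median is within $\tau$ of $\sigma$ on $A$.
\end{enumerate}
Let $\cG$ be the class of medians of $q$ functions, each of which is itself a median of $q$ members of $\cF$. It is definable and contains $\cF$.

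Suppose that (i) fails, and let $A\subseteq X$ be finite. By property 1, for every distribution on $A$ some $f\in\cF$ is within $3\eta$ of $\sigma$ with probability at least $2/3$.
By the minimax theorem and property 2, some median of $q$ members of $\cF$ is within $3\eta$ of $\sigma$ on $A$.
By compactness of $([0,1]^X)^q$, there are $h_1,\dots,h_q$ in the pointwise closure of $\cF$ whose median is within $3\eta$ of $\sigma$ on all of $X$.
Thus (ii) follows from the next claim, whose proof is the usual argument for definability of types in stable theories.

\begin{claim}
Every $h$ in the pointwise closure of $\cF$ is uniformly within $\eta$ of a median of $q$ members of $\cF$.
\end{claim}

\begin{proof}
Suppose not. By property 2, for every finite nonempty sequence in $\cF$ there is a point at which more than a third of its terms differ from $h$ by more than $\eta$.
Choose $f_1,f_2,\ldots\in\cF$, and points $x_T$ for the finite nonempty sets $T\subset\N$, as follows.
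The point $x_T$ is such a point for $(f_i)_{i\in T}$. The function $f_j$ is within $\eta/2$ of $h$ at each of the finitely many $x_T$ with $\max T<j$.

Fix $\ell$. If $|T|=6\ell$, then at least $\ell$ of the functions $f_i$, $i\in T$, differ from $h$ at $x_T$ by more than $\eta$ in the same direction.
Color $T$ by this direction and by $\ell$ such positions within $T$.
By Ramsey's theorem we may pass to a subsequence on which the color is constant; say that the direction is upward.
Number the subsequence consecutively and put $i_a=a(6\ell+1)$.
For each $b\leq\ell$ there is a set $T_b$ of size $6\ell$ that has $i_1,\dots,i_b$ in its first $b$ marked positions and satisfies $\max T_b<i_{b+1}$. Then, for $a,b\leq\ell$,
\[ f_{i_a}(x_{T_b})>h(x_{T_b})+\eta\ \text{ if }a\leq b,\qquad f_{i_a}(x_{T_b})\leq h(x_{T_b})+\eta/2\ \text{ if }a>b. \]
Binary search on $a$ gives an $(\eta/4)$-shattered tree of depth $\lfloor\log\ell\rfloor$.
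As $\ell$ is arbitrary, this contradicts $\sfat_{\eta/4}(\cF)<\infty$.
\end{proof}

\section{Proof of the ``only if'' part of Theorem~\ref{thm:regression}}\label{app:necessity}

We include the argument of~\cite{ALMM19,JKT20} in the form needed here. Suppose that $\sfat_\gamma(\cF)=\infty$. Put $\eta=\gamma/400$, and divide $[0,1]$ into bins of width $\eta$.

For every $n$ there are $f_1,\dots,f_n\in\cF$ and $x_1,\dots,x_n\in X$ such that, for all $j>i$,
\[ |f_i(x_j)-f_i(x_i)|\leq\eta\qquad\text{and}\qquad |f_j(x_i)-f_i(x_i)|\geq\gamma. \]
To see this, start with a sufficiently deep $\gamma$-shattered tree and any $f_1\in\cF$. Color each node $(x,s)$ by the bin of $f_1(x)$.
By repeated use of the Ramsey lemma for trees~\cite[Appendix B]{ALMM19}, there is a deep monochromatic subtree. Let $(x_1,s)$ be its root.
If $f_1(x_1)\leq s$, continue with the right half of this subtree and the functions with $f(x_1)\geq s+\gamma$.
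Otherwise continue with the left half and the functions with $f(x_1)\leq s-\gamma$.

By Ramsey's theorem we may further assume that, for some $a,b\in[0,1]$, the value $f_i(x_j)$ is within $2\eta$ of $a$ when $j\geq i$, and within $\eta$ of $b$ when $j<i$.
Then $|a-b|\geq\gamma/2$. Given a realizable threshold problem on $x_1,\dots,x_n$, replace its two labels by $a$ and $b$.
Some member of $\cF$ has loss at most $2\eta$. So an $(\eta,\frac1{16})$-accurate learner has loss at most $3\eta$ with probability at least $15/16$.
Rounding its predictions to the nearer of $a$ and $b$ gives classification error at most $12\eta/\gamma<1/16$.

If $\cF$ were privately learnable, then for sufficiently small $\delta$ we would obtain $(0.1,\delta)$-differentially private, $(\frac1{16},\frac1{16})$-accurate learners for thresholds on $n$ points,
with a sample size $m$ independent of $n$ and with $\delta m^2\log m$ as small as desired. For large $n$ this contradicts the bound $m\geq\Omega(\log^*n)$ of~\cite[Theorem 1]{ALMM19}. \qed

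\end{document}
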